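# How Much Can a Similarity Graph Improve on Known Clusters? Tight Bounds for Hierarchical Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Hanzely and Kolar personalize federated models with a two-level hierarchy of quadratic penalties, and justify the estimator when the clients' parameters are generated by that hierarchy. We determine how far it can be improved when the parameters of $n$ clients vary along an arbitrary similarity graph. For the orthogonal designs they assume, the worst-case improvement in prediction risk is exactly a factor of 2. For general designs, the improvement in mean squared error is unbounded at every depth below $\lfloor\log_2 n\rfloor$. It is $\Theta(\log^2 n)$ at depth $27\log_2 n$, and no depth makes it constant. The upper bound holds for every client and every design. It comes from a random spectral approximation of a graph by a tree, whose distortion is optimal for its depth.

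## 1 Introduction

The clients of a federated system have different data, and personalization lets each of them borrow from those it resembles. Resemblance is often described by a hierarchy, in which clients belong to clusters and clusters to a population. This suits a system with tiers of servers. However, resemblance that comes from geography or social ties is more naturally described by a graph.

Lyu, Hanzely and Kolar (2022), henceforth LHK, shrink each client's model toward a cluster model and each cluster model toward a global one. For orthogonal designs and a two-level Gaussian model, they prove that this estimator is best among linear unbiased ones. They then discuss estimators that might improve on it within the same model. We consider improvements of another kind. Suppose that resemblance follows a known graph, and that the clusters and penalties are chosen as well as possible. How much better can an unrestricted estimator be?

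For orthogonal designs, it can gain a factor of 2 in prediction risk, and this constant is sharp. The design assumption is essential. Without it, there are examples with eight clients in which every two-level estimator is worse than optimal by an arbitrarily large factor at every client.

Our main result determines what additional tiers achieve. From any graph we construct a random hierarchy of depth at most $27\log_2 n$, without looking at the designs. Every client's expected error is then within $O(\log^2 n)$ of its minimax error. A matching example shows that no hierarchy of depth $O(\log n)$ does better, even one chosen after seeing the designs. Logarithmic depth is also necessary for any finite guarantee.

### 1.1 Related work

Our results touch on graph-regularized learning, tree approximations of graphs, and random forests.

Graph penalties for related tasks appear in Evgeniou et al. (2005), and their distributed optimization is studied by Wang et al. (2018) and Sadiev et al. (2021). Banerjee et al. (2024) develop multi-tier personalization. Chen et al. (2021) compare local and pooled training with the minimax risk under a bound on heterogeneity. We compare the best hierarchy with the minimax risk on each graph.

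Random trees approximate distances (Bartal, 1996; Fakcharoenphol et al., 2004), and trees also support oblivious routing (Räcke, 2002; Englert and Räcke, 2009). Closest to our embedding are tree preconditioners (Maggs et al., 2005; Spielman and Woo, 2009; Cohen et al., 2014). A low-stretch tree $T$ of a graph with Laplacian $L$ satisfies $L_T\preceq L$ and has small $\operatorname{tr}(LL_T^\dagger)$. This controls an average over directions, whereas we need to control $\mathbb E L_T^\dagger$ in every direction.

We borrow the analysis of random elimination by matrix martingales from Kyng and Sachdeva (2016), and heavy paths from Sleator and Tarjan (1983). Randomly shifted dyadic intervals are standard in metric embedding. Our lower bounds reduce estimation to geometry. Two of the resulting geometric facts are known: shallow trees on a line are long (Dinitz et al., 2010; Elkin and Solomon, 2011), and planar branched transport diverges at exponent $1/2$ (see Bernot et al., 2009). We include short proofs of the versions needed.

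Finally, the upper bound of 2 is a short consequence of a random forest identity of Avena and Gaudillière (2018) and Pilavcı et al. (2020).

### 1.2 Notation

Throughout, $n\ge2$, and a *Laplacian* is the Laplacian of a connected graph with positive edge weights. We write $\mathbf 1_S$ for an indicator vector, $b(S)=\mathbf 1_S^Tb$, and $A^\dagger$ for a pseudoinverse. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Model Formulation

Client $i$ observes $y_i=X_i\theta_i^*+\epsilon_i$, where $\theta_i^*\in\mathbb R^d$ and the noises $\epsilon_i\sim\mathcal N(0,\sigma_i^2I)$ are independent. A *design* is a choice of $d$, the $X_i$ and the $\sigma_i>0$ with $\sum_iX_i^TX_i\succ0$. Stack the observations and parameters into $y$ and $\Theta^*$. Let $X$ and $\Omega$ be the block-diagonal design and noise covariance, and put $Q=X^T\Omega^{-1}X$.

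**Assumption 2.1.** We have $\theta_i^*=\bar\theta^*+\xi_i$, where $\bar\theta^*$ is unknown and $\xi\sim\mathcal N(0,\Sigma\otimes I_d)$ is independent of the noise. For a known Laplacian $L$, we have $b^T\Sigma b=b^TL^\dagger b$ whenever $b\perp\mathbf 1$.

A *hierarchy* is a rooted tree whose leaves are the clients, with a resistance $r_e>0$ on each edge. It keeps a model $w_v$ at each node, with $w_i=\theta_i$ at the leaves, and minimizes
$$
\sum_i\frac{\|y_i-X_i\theta_i\|^2}{2\sigma_i^2}+\sum_{e=\{v,v'\}}\frac{\|w_v-w_{v'}\|^2}{2r_e}.\tag{2.1}
$$
Depth two, with resistances $1/\gamma_i$ and $1/\lambda_j$, gives the objective of LHK.

Minimizing over the internal nodes leaves the penalty $\frac12\Theta^T(M\otimes I_d)\Theta$ for a Laplacian $M$ on the clients. We identify the hierarchy with $M$. If $S_e$ is the set of clients below $e$, the unique flow meeting a demand $b\perp\mathbf 1$ has energy
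$$
b^TM^\dagger b=\sum_er_e\,b(S_e)^2.\tag{2.2}
$$
In particular, the hierarchical linear model of LHK satisfies Assumption 2.1.

For any Laplacian $M$, the penalized estimator is $\hat\Theta_M=(Q+M\otimes I_d)^{-1}X^T\Omega^{-1}y$. Write $\mathrm{MSE}_i(M)=\mathbb E\|\hat\theta_{M,i}-\theta_i^*\|^2$ for its error under the true graph $L$.

Given $a\in\mathbb R^{nd}$, call $z$ *unbiased* if the $n$ blocks of $b=a-X^Tz$ sum to zero, and set
$$
\mathcal R_M(z)=z^T\Omega z+b^T(M^\dagger\otimes I_d)b.
$$
The following facts are classical; see Henderson (1975).

**Proposition 2.2.**

1. For unbiased $z$, the mean squared error of $z^Ty$ for $a^T\Theta^*$ is $\mathcal R_L(z)$.
2. We have $a^T\hat\Theta_M=z_M^Ty$, where $z_M$ minimizes $\mathcal R_M$ over unbiased vectors. The minimum is $a^T(Q+M\otimes I_d)^{-1}a$.
3. For every positive semidefinite quadratic loss, $\hat\Theta_L$ minimizes the worst-case risk over $\bar\theta^*$ among all estimators.

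*Proof.* See Appendix A.1. ∎

The benchmark $\hat\Theta_L$ therefore covers biased and nonlinear competitors, including the James–Stein estimator discussed by LHK. The largest possible improvement on hierarchies of depth at most $D$ is
$$
\rho(n,D)=\sup_{L,\ \text{designs}}\ \ \inf_{\operatorname{depth}(M)\le D}\ \frac{\sum_i\mathrm{MSE}_i(M)}{\sum_i\mathrm{MSE}_i(L)}.
$$

## 3 Algorithm and Risk Analysis

We build the hierarchy in two stages. The first produces a random tree on the clients, and the second reduces its depth.

### 3.1 Technical Preliminaries

Let $L_t$ be the Schur complement of $L$ onto a set $U_t$ of $t$ vertices, padded with zeros. It is a Laplacian on $U_t$, whose weights and weighted degrees we denote by $c_{vs}$ and $\deg(v)$. Eliminating $v$ gives
$$
L_{t-1}=L_t-\frac{L_te_ve_v^TL_t}{\deg(v)}.\tag{3.1}
$$
Hence $L_t\preceq L$. The forms $L_t^\dagger$ and $L^\dagger$ agree on vectors that are supported on $U_t$ and sum to zero.

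Let $R_{vs}=(e_v-e_s)^TL^\dagger(e_v-e_s)$ and $\ell_v=\sum_sc_{vs}R_{vs}$. Foster's identity reads
$$
\sum_{v\in U_t}\ell_v=2\operatorname{tr}(L_tL_t^\dagger)=2(t-1).\tag{3.2}
$$
We will see that moving the demand at $v$ to a random neighbor changes its expected energy by a nonnegative multiple of $\ell_v-2$. The algorithm favors vertices with small $\ell_v$, and (3.2) guarantees enough of them.

### 3.2 Random Elimination and Flattening

Put $\delta=1/(4\ln n)<1/2$ and $\Lambda=10/\delta=40\ln n$.

**Algorithm 1 (Random elimination).** Start from $L_n=L$. For $t=n,\dots,2$:

1. For $v\in U_t$, set $a_v=2+2\delta-\ell_v$ if $\ell_v\le2+\delta$, and $a_v=0$ otherwise. Let $Z_t=\sum_va_v$.
2. Draw $v$ with probability $a_v/Z_t$.
3. Draw its parent $p(v)=s$ with probability $c_{vs}/\deg(v)$.
4. Record $a_v$ and the following quantities, and then eliminate $v$:
$$
r_v=\frac{a_v}{4\deg(v)},\qquad g_v=\frac{(L^\dagger)^{1/2}(e_v-e_{p(v)})}{\sqrt{r_v}},
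$$
$$
r_v^+=r_v\Big(1+\frac{\|g_v\|^2}{\Lambda}\Big),\qquad \chi_v=\min\Big\{1,\frac{\|g_v\|^2}{\Lambda}\Big\}+\frac{\delta}{a_v}.
$$

Since $a_v\ge2+\delta-\ell_v$, identity (3.2) gives $Z_t\ge\delta t$. Every drawn vertex has $a_v\ge\delta$.

The parents define a tree $T$, rooted at the last survivor. Let $S_v$ consist of $v$ and its descendants. The *heavy child* of a vertex is the child with the most descendants, with ties broken by index. Its edge is heavy, and the edges of the other children are light.

We cut $T$ into upward paths called *segments*. Consider the vertices in elimination order, with the root last. A vertex joins the segment of its heavy child if it has such a child and the *charges* $\chi$ in that segment so far sum to at most 1. Otherwise it starts a new segment. Thus a segment $x_0,\dots,x_m$, with *top* $x_m$, satisfies
$$
\sum_{i<m}\chi_{x_i}\le1.\tag{3.3}
$$

Independently of $T$, draw fair bits $(\omega_i)_{i\in\mathbb Z}$. The *cells* of length $2^k$ are the half-open intervals between consecutive points of $2^k\mathbb Z+\sum_{i<k}\omega_i2^i$. Cells are nested, and those of length $2^k$ separate two points at distance $\eta$ with probability $\min\{1,\eta2^{-k}\}$.

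**Algorithm 2 (Flattening).** For each segment $x_0,\dots,x_m$:

1. Place $x_i$ on the real line at $\sum_{h<i}r_{x_h}^{4/3}$. Give it weight $|S_{x_i}\setminus S_{x_{i-1}}|$, where $S_{x_{-1}}=\emptyset$.
2. Call a cell *split* if both halves contain vertices. Its *major* half is the one containing $x_m$, if there is one, and otherwise one of maximum weight. The other half is *minor*.
3. The *leader* of a cell containing one vertex is that vertex. Any other occupied cell inherits the leader of its major half, or of its only occupied half.
4. For each split cell $J$, attach the leader of its minor half to the leader of $J$, with resistance $|J|^{3/4}$.
5. Unless $x_m$ is the root, attach it to $p(x_m)$ with resistance $r_{x_m}^+$.

Almost surely each segment lies in one cell. The new edges therefore form a tree $T'$ on the clients.

### 3.3 Risk Analysis

We need three properties of $T'$.

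**Proposition 3.1 (Expected energy).** $\mathbb EL_{T'}^\dagger\preceq CL^\dagger$.

*Proof.* See Appendix A.2. ∎

**Proposition 3.2 (Depth).** With probability at least $7/8$, the depth of $T'$ is at most $27\log_2n-1$.

*Proof.* See Appendix A.3. ∎

**Proposition 3.3 (Domination).** For an absolute constant $C_0$, we have $L_{T'}\preceq C_0\Lambda^2L$ with probability at least $3/4$.

*Proof.* See Appendix A.4. ∎

Intuitively, a new edge spans many steps of $T$, but these steps were drawn at random and partly cancel. This cancellation lets us flatten the tree at the cost of only a constant factor.

**Theorem 3.4 (Spectral embedding).** For every Laplacian $L$ there is a random hierarchy $M$ of depth at most $27\log_2n$ such that
$$
L^\dagger\preceq M^\dagger\ \text{ always},\qquad \mathbb EM^\dagger\preceq C\ln^2n\cdot L^\dagger .
$$

*Proof.* Condition on the conclusions of Propositions 3.2 and 3.3. They hold together with probability above $1/2$, so the bound in Proposition 3.1 at most doubles. Multiply all resistances by $C_0\Lambda^2$. Then make each vertex an internal node and attach its client as a leaf, with resistance $1/\|L\|$. This last step adds $\|b\|^2/\|L\|\le b^TL^\dagger b$ to (2.2). ∎

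**Corollary 3.5.** For this random hierarchy, every design and every client satisfy
$$
\mathbb E_M\,\mathrm{MSE}_i(M)\le C\ln^2n\cdot\mathrm{MSE}_i(L).
$$
The same bound holds for every positive semidefinite quadratic loss.

*Proof.* For any $a$, Theorem 3.4 and Proposition 2.2 give $\mathcal R_L(z_M)\le\mathcal R_M(z_M)\le\mathcal R_M(z_L)$. The last term has expectation at most $C\ln^2n\cdot\mathcal R_L(z_L)$. Each such loss is a sum of squared linear functionals. ∎

## 4 Lower Bounds

A hierarchy may overestimate the variance of some contrasts and underestimate that of others. We first show that one design can exploit both errors together.

Let $W\succeq0$ have kernel spanned by $\mathbf 1$, and let $F\in\mathbb R^{n\times q}$ have distinct rows. Define
$$
\mathsf A(M)=\operatorname{tr}(WM^\dagger),\qquad\mathsf B(M)=\operatorname{tr}(F^TMF).
$$

**Proposition 4.1.** Let $\kappa>0$, and suppose $\mathsf A(M)\mathsf B(M)\ge\kappa\,\mathsf A(L)\mathsf B(L)$ for every $M$ in a class of Laplacians. Then there is a design, with $d=n+q$ and $q+1$ observations per client, such that
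$$
\mathrm{MSE}_i(M)\ge\frac\kappa{40}\,\mathrm{MSE}_i(L)
$$
for every $M$ in the class and every client $i$.

*Proof.* See Appendix A.5. ∎

**Theorem 4.2.** In each case below, there are a graph and a design for which every hierarchy of depth at most $D$ has $\mathrm{MSE}_i(M)\ge\kappa\,\mathrm{MSE}_i(L)$ at every client.

1. If $D<\lfloor\log_2n\rfloor$, a weighted path allows arbitrarily large $\kappa$.
2. If $m=(n-1)/4>1$, the unweighted path allows
$$
\kappa=\frac1{640}\left(\frac{\ln m}{\ln(2+6D/\ln m)}\right)^2 .
$$
For $D=2$, it also allows $\kappa=(n-1)/4000$.
3. If $n=4^k$ with $k\ge3$, the square grid allows $\kappa=(\ln n)/C$ for every $D$.

*Proof.* See Appendix A.6. ∎

Part 1 applies to the objective of LHK as soon as $n\ge8$. Part 2 and Corollary 3.5 give the exact order at logarithmic depth.

**Corollary 4.3.** For each fixed $A\ge27$, we have $\rho(n,A\log_2n)=\Theta(\log^2n)$.

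## 5 Case Study: Orthogonal Designs

We now impose the design assumption of LHK, namely $X_i^TX_i=\beta_iI_d$ with $\beta_i>0$. Put $q_i=\beta_i/\sigma_i^2$. The standardized prediction risk is $\sum_iq_i\mathrm{MSE}_i$. It is proportional to the total mean squared error when the $q_i$ are equal.

**Theorem 5.1.** For every Laplacian $L$ and every orthogonal design, there are clusters and penalties $\{\gamma_i\},\{\lambda_j\}$ whose two-level hierarchy $M$ satisfies
$$
\sum_iq_i\,\mathrm{MSE}_i(M)<2\sum_iq_i\,\mathrm{MSE}_i(L).
$$

*Proof.* See Appendix A.7. ∎

By Proposition 2.2, no estimator can halve the worst-case prediction risk of the best clustered objective, whatever the graph.

### 5.1 Limitations of Two-Level Hierarchies

The proof of Theorem 5.1 essentially pools the data within clusters. One might expect the individual penalties of LHK to give a smaller constant. In the worst case they do not.

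**Proposition 5.2.** For every $\eta>0$ there is an instance with $d=1$ and all $q_i=1$ in which every hierarchy of depth at most two satisfies
$$
\sum_i\mathrm{MSE}_i(M)\ge(2-\eta)\sum_i\mathrm{MSE}_i(L).
$$

*Proof.* See Appendix A.8. ∎

## 6 Conclusions and Future Directions

A known similarity graph improves on the best two-level objective by at most a factor of 2 for orthogonal designs. General designs require logarithmically many tiers, and the worst-case loss is then $\Theta(\log^2n)$.

For unrestricted depth, our bounds leave a gap between $\log n$ and $\log^2n$. We have located the depth at which $\rho$ becomes finite only up to a constant factor. The designs in Section 4 are ill-conditioned and have dimension about $n$, so bounds in terms of dimension or conditioning would also be useful.

## A Missing Lemmas and Proofs

### A.1 Proof of Proposition 2.2

We suppress $\otimes I_d$. For unbiased $z$, the error is $z^T\epsilon-b^T\xi$, which proves part 1.

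For part 2, put $u=(Q+M)^{-1}a$ and $z_M=\Omega^{-1}Xu$. Then $b=Mu$, so $z_M$ is unbiased. In a feasible direction $\zeta$, the derivative of the convex function $\mathcal R_M$ is $2\zeta^TX(u-M^\dagger Mu)$. This vanishes because $X^T\zeta\perp\ker M$. The value at $z_M$ is $u^T(Q+M)u$.

For part 3, give $\bar\theta^*$ the prior $\mathcal N(0,\tau I_d)$. As $\tau\to\infty$,
$$
f^T(\Sigma+\tau\mathbf 1\mathbf 1^T)^{-1}f=\max_b\{2b^Tf-b^T\Sigma b-\tau(\mathbf 1^Tb)^2\}\longrightarrow f^TLf.
$$
The posterior covariance of $\Theta^*$ therefore tends to $(Q+L)^{-1}$. By parts 1 and 2, this is the error covariance of $\hat\Theta_L$ for every $\bar\theta^*$. Worst-case risk is at least Bayes risk, so the claim follows. ∎

### A.2 Proof of Proposition 3.1

Let $\mathbb E_v$ denote expectation over $p(v)$, given the earlier steps and the choice of $v$. Define
$$
\Gamma_v=\mathbb E_vg_vg_v^T=\frac4{a_v}\sum_sc_{vs}(L^\dagger)^{1/2}(e_v-e_s)(e_v-e_s)^T(L^\dagger)^{1/2}.
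$$
Since $\ell_v\le5/2$ for a drawn vertex,
$$
\operatorname{tr}\Gamma_v=\frac{4\ell_v}{a_v}\le\frac{\Lambda\delta}{a_v}\le\Lambda.\tag{A.1}
$$
In particular, $\mathbb E_vr_v^+\le a_v/(2\deg(v))$.

Fix $b\perp\mathbf 1$. Start with $b_n=b$, and move the entire demand of each eliminated vertex to its parent. When $v$ is eliminated at step $t$, its demand is $b_t(v)=b(S_v)$. Put $\Phi_t=b_t^TL^\dagger b_t$. We have
$$
\mathbb E_v(e_v-e_{p(v)})=\frac{L_te_v}{\deg(v)},\qquad b_t^TL^\dagger L_te_v=b_t(v),\qquad\mathbb E_vR_{vp(v)}=\frac{\ell_v}{\deg(v)}.
$$
Expanding $b_{t-1}=b_t-b_t(v)(e_v-e_{p(v)})$ gives
$$
\mathbb E_v\Phi_{t-1}=\Phi_t+(\ell_v-2)\frac{b_t(v)^2}{\deg(v)}.
$$

Let $\Psi_t=\Phi_t+\sum_{v\notin U_t}r_v^+b(S_v)^2$. Given the earlier steps, the mean of $\Psi_{t-1}-\Psi_t$ is at most
$$
\sum_{v\in U_t}\frac{a_v}{Z_t}\Big(2\delta-\frac{a_v}2\Big)\frac{b_t(v)^2}{\deg(v)}\le\frac{2\delta}t\sum_{v\in U_t}\frac{b_t(v)^2}{\deg(v)}\le\frac{4\delta}t\Phi_t.
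$$
The first inequality uses $a(2\delta-a/2)\le2\delta^2$ and $Z_t\ge\delta t$. The second uses $L_t\preceq2\operatorname{diag}(\deg)$. Since $\Phi_t\le\Psi_t$, we obtain
$$
\mathbb E\sum_vr_v^+b(S_v)^2\le\prod_{t=2}^n\Big(1+\frac{4\delta}t\Big)\,b^TL^\dagger b\le e\cdot b^TL^\dagger b.\tag{A.2}
$$

Now fix $T$. In $T'$, a segment's top keeps its set of descendants, so its edge contributes its term in (A.2). Suppose the minor half of $J$ contains $x_h,\dots,x_i$. Then $i<m$, and the new edge has $S_{x_i}\setminus S_{x_{h-1}}$ below it. Its contribution to the energy is at most
$$
2|J|^{3/4}\big(b(S_{x_i})^2+b(S_{x_{h-1}})^2\big).
$$
Among cells with $|J|=2^{k+1}$, a given $b(S_{x_i})^2$ occurs at most twice, and only if the cells of length $2^k$ separate $x_i$ from $x_{i+1}$. Its expected total coefficient is thus at most
$$
4\sum_{k\in\mathbb Z}2^{3(k+1)/4}\min\{1,r_{x_i}^{4/3}2^{-k}\}\le Cr_{x_i}\le Cr_{x_i}^+.
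$$
Applying (A.2) completes the proof. ∎

### A.3 Proof of Proposition 3.2

We have $\chi_v\le2$, and $\mathbb E_v\chi_v\le2\delta/a_v$ by (A.1). At step $t$, each client belongs to the subtree of exactly one survivor $v$, which is drawn with probability $a_v/Z_t$. Hence $\frac12\chi_v\operatorname{diag}(\mathbf 1_{S_v})$ has conditional mean at most $I/t$. By Lemma B.1, with probability at least $7/8$, every path to the root of $T$ has total charge at most $12\ln n$.

Such a path has at most $\log_2n$ light edges. If it enters and leaves a segment through heavy edges, it traverses the whole segment, and that segment has charge greater than 1. The number of segments it meets is therefore
$$
N\le12\ln n+2\log_2n+2.
$$

The corresponding path in $T'$ meets the same segments. Within a segment, each edge except possibly the last at least doubles the weight of the current cell. Reaching the top from $x_i$ therefore takes at most
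$$
1+\log_2\frac{|S_{x_m}|}{|S_{x_i}\setminus S_{x_{i-1}}|}
$$
edges. The denominator is at least the subtree size of the preceding top, so the logarithms telescope. The depth is at most $\log_2n+2N\le27\log_2n-1$. ∎

### A.4 Proof of Proposition 3.3

Sums over vertices in this section omit the root. Let $\tilde g_v=g_v$ if $\|g_v\|^2\le\Lambda$, and $\tilde g_v=0$ otherwise. By (3.3), $\tilde g_v=g_v$ except possibly at tops, and within each segment
$$
\sum_v\|\tilde g_v\|^2\le2\Lambda,\qquad\sum_v\frac\delta{a_v}\le2.\tag{A.3}
$$

Define
$$
H=\sum_v\Big(\Gamma_v+\frac{2g_vg_v^T}{1+\|g_v\|^2/\Lambda}\Big)\succeq\sum_v(\Gamma_v+\tilde g_v\tilde g_v^T).
$$
Each summand of $H$ has norm at most $3\Lambda$. Before $v$ is drawn at step $t$, the conditional mean of $\Gamma_v$ is at most
$$
\frac8{Z_t}(L^\dagger)^{1/2}L_t(L^\dagger)^{1/2}\preceq\frac\Lambda tI.
$$
Lemma B.1 thus applies to $H/(3\Lambda)$. With probability at least $7/8$,
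$$
\|H\|\le18\Lambda\ln n\le\Lambda^2.\tag{A.4}
$$

The next lemma captures the cancellation along segments. Cauchy–Schwarz alone would give $2^j$ in place of $2^{j/2}$.

**Lemma A.1.** For each integer $j\ge0$, let $\mathcal G_j$ partition the nonroot vertices into groups of size at most $2^j$, each inside one segment, and let $\alpha_{v,j}\in[0,1]$. Suppose the group of $v$ and its coefficient are determined before $p(v)$ is drawn. For $G\in\mathcal G_j$, put $h_G=\sum_{v\in G}\alpha_{v,j}\tilde g_v$. With probability at least $3/4$, (A.4) holds and
$$
\Big\|\sum_{G\in\mathcal G_j}h_Gh_G^T\Big\|\le8(1+j)2^{j/2}\Lambda^2\qquad\text{for all }j.
$$

*Proof.* Fix $j$ and put $K=2^j$. Let $N_v=\alpha_{v,j}\sum_{v'}\alpha_{v',j}\tilde g_{v'}$, summing over the earlier members of the group of $v$. This vector is known before $p(v)$ is drawn, and
$$
\sum_Gh_Gh_G^T\preceq H+\sum_v(N_v\tilde g_v^T+\tilde g_vN_v^T).\tag{A.5}
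$$
For $v\in G$, Cauchy–Schwarz gives $N_vN_v^T\preceq K\sum_{v'\in G}\tilde g_{v'}\tilde g_{v'}^T$. Hence (A.3) yields
$$
\|N_v\|^2\le2K\Lambda,\qquad\sum_v\frac\delta{a_v}N_vN_v^T\preceq2KH.\tag{A.6}
$$

We first treat the means $\mu_v=\mathbb E_v\tilde g_v$. Put $\pi_v=\mathbb E_vg_v$. By (3.1),
$$
a_v\pi_v\pi_v^T=4(L^\dagger)^{1/2}(L_t-L_{t-1})(L^\dagger)^{1/2},
$$
so $\sum_va_v\pi_v\pi_v^T\preceq4I$. By (A.1), truncation has conditional probability at most $\delta/a_v$. Cauchy–Schwarz then gives $(\pi_v-\mu_v)(\pi_v-\mu_v)^T\preceq(\delta/a_v)\Gamma_v$. On the event (A.4), it follows that
$$
\sum_v\frac{a_v}\delta\mu_v\mu_v^T\preceq\frac8\delta I+2H\preceq3\Lambda^2I.
$$
Together with (A.6) and Cauchy–Schwarz, this gives $\|\sum_vN_v\mu_v^T\|\le\sqrt{6K}\Lambda^2$.

The remainder $Y=\sum_vN_v(\tilde g_v-\mu_v)^T$ is a matrix martingale with increments of norm at most $3\sqrt K\Lambda$. Its two predictable quadratic variations are bounded by
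$$
\sum_v(\operatorname{tr}\Gamma_v)N_vN_v^T\qquad\text{and}\qquad\sum_v\|N_v\|^2\Gamma_v.
$$
By (A.1) and (A.6), both are at most $2K\Lambda H$. Theorem B.2 shows that the probability that (A.4) holds and $\|Y\|\ge(1+j)\sqrt K\Lambda^2$ is at most
$$
2n\exp\Big(-\frac{(1+j)^2\Lambda}{2(3+j)}\Big)\le2n^{1-6(1+j)}.
$$
These probabilities sum to less than $1/8$. Substituting both bounds into (A.5) proves the lemma. ∎

Condition on the cells. For each segment, cell $I$ and $j\ge0$, form a group from the segment's nonroot vertices that lie in $I$ and satisfy
$$
2^{-j}|I|<r_v^{4/3}\le2^{1-j}|I|.
$$
For fixed $j$, these groups partition the nonroot vertices. Members of a group are more than $2^{-j}|I|$ apart, so there are at most $2^j$ of them. Set
$$
\alpha_{v,j}=\sqrt{r_v}\,\big(2^{1-j}|I|\big)^{-3/8}\le1.
$$
All children of $v$ are eliminated before $v$. Its segment, its position and $r_v$ are therefore known before $p(v)$ is drawn, and Lemma A.1 applies. Assume its conclusion.

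Fix $f\in\mathbb R^n$ and put $\phi=L^{1/2}f$, so that $f(v)-f(p(v))=\sqrt{r_v}\,\phi^Tg_v$. The edges leaving tops contribute at most $\phi^TH\phi\le\Lambda^2\|\phi\|^2$ to $f^TL_{T'}f$.

For the other edges, regard each segment as having its own copy of the cells. Let $V_I$ be the sum of $\sqrt{r_v}\,\phi^T\tilde g_v$ over the nonroot vertices in $I$ with $r_v^{4/3}\le2|I|$. Splitting this sum by $j$ and applying Minkowski's inequality gives
$$
\Big(\sum_I\frac{V_I^2}{|I|^{3/4}}\Big)^{1/2}\le\sum_{j\ge0}2^{3(1-j)/8}\sqrt{8(1+j)}\;2^{j/4}\Lambda\|\phi\|\le C\Lambda\|\phi\|.\tag{A.7}
$$

Suppose $I$ is the left half of a split cell. Then none of its vertices is a top, and all have $r_v^{4/3}\le2|I|$. Thus $V_I$ telescopes to the difference of $f$ between the leftmost vertices of the two halves.

Now let $v$ lie in a cell $J$, and descend through the cells containing $v$. The leftmost vertex changes only on passing from a split cell to its right half, and eventually equals $v$. Hence any two vertices of $J$ have $f$-values differing by at most
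$$
2\sum_{i\ge1}\Big(\sum_{I\subset J,\ |I|=2^{-i}|J|}V_I^2\Big)^{1/2}.
$$
Each split cell $J$ supplies one edge, of resistance $|J|^{3/4}$. By Minkowski's inequality and (A.7), the square root of the total contribution of these edges is at most
$$
2\sum_{i\ge1}2^{-3i/8}\Big(\sum_I\frac{V_I^2}{|I|^{3/4}}\Big)^{1/2}\le C\Lambda\|\phi\|.
$$
Since $\|\phi\|^2=f^TLf$, the proposition follows. ∎

### A.5 Proof of Proposition 4.1

The hypothesis is unchanged by rescaling $F$ or $W$. We may therefore assume that the rows $F_j$ are at mutual distance at least 8 and that $\kappa\mathsf A(L)\mathsf B(L)=16$. Write $W=BB^T$, where $B\in\mathbb R^{n\times(n-1)}$ has rows $B_j$.

Split each parameter as $(\theta^{(0)},\theta^{(1)},\theta^{(2)})\in\mathbb R\times\mathbb R^q\times\mathbb R^{n-1}$. Client $j$ observes
$$
y_j=\varepsilon F_j\theta_j^{(0)}+\theta_j^{(1)}+\text{noise},\qquad y_j'=\frac\varepsilon n\theta_j^{(0)}+\langle B_j,\theta_j^{(2)}\rangle+\text{noise},
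$$
with noise variance $\varepsilon^2$. The pooled design has full rank because the $F_j$ are distinct and $B$ is injective.

Fix a client $i$ and consider the target $\varepsilon\theta_i^{(0)}$. Since $\ker B^T$ is spanned by $\mathbf 1$, its unbiased linear estimators are exactly
$$
\sum_j\langle Z_j,y_j\rangle+s\sum_jy_j',\qquad\text{where }\sum_jZ_j=0\text{ and }\langle Z,F\rangle+s=1.
$$
Put $h_j=\langle Z_j,F_j\rangle+s/n-\mathbb 1\{j=i\}$, so that $h\perp\mathbf 1$. Then
$$
\mathcal R_M(Z,s)=\operatorname{tr}(Z^TM^\dagger Z)+s^2\big(\mathsf A(M)+n\varepsilon^2\big)+\varepsilon^2\big(\|Z\|_F^2+h^TM^\dagger h\big).
$$

Try $s=0$ and $Z=MF/\mathsf B(M)$. The first term equals $1/\mathsf B(M)\le\mathsf A(M)/16$. If $m_{jl}$ are the edge weights of $M$, then
$$
\sum_j\|Z_j\|\le\frac{2\sum_{j<l}m_{jl}\|F_j-F_l\|}{\sum_{j<l}m_{jl}\|F_j-F_l\|^2}\le\frac14.
$$
Thus $h$ is bounded independently of $M$, and $\varepsilon^2hh^T\preceq W/16$ for all small $\varepsilon$, uniformly in $M$ and $i$. This candidate has $\mathcal R_M\le(\mathsf A(M)+n\varepsilon^2)/8$.

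The minimizer of $\mathcal R_M$ must therefore have $s^2\le1/8$. By Proposition 2.2 and Cauchy–Schwarz, that minimizer satisfies
$$
\varepsilon^2\mathrm{MSE}_i(M)\ge\operatorname{tr}(Z^TL^\dagger Z)\ge\frac{(1-s)^2}{\mathsf B(L)}\ge\frac\kappa{39}\mathsf A(L).
$$

On the other hand, $\mathcal R_L(0,1)=\mathsf A(L)+O(\varepsilon^2)$. The coordinates in $\theta_i^{(1)}$ and $\theta_i^{(2)}$ have unbiased estimators with error bounded as $\varepsilon\to0$. Indeed, pooled least squares for $(\varepsilon\bar\theta^{(0)},\bar\theta^{(1)},\bar\theta^{(2)})$ has coefficients independent of $\varepsilon$. Hence $\varepsilon^2\mathrm{MSE}_i(L)\le\mathsf A(L)+O(\varepsilon^2)$. Taking $\varepsilon$ small proves the claim. ∎

### A.6 Proof of Theorem 4.2

We may assume that the root has at least two children, since deleting a root with one child does not change $M$. Draw client $i$ at $F_i$. Place the internal nodes to minimize $\sum_e|e|^2/r_e$, where $|e|$ is the length of the straight edge $e$. The minimum is $\mathsf B(M)$. Writing $W(S)=\mathbf 1_S^TW\mathbf 1_S$, equation (2.2) and Cauchy–Schwarz give
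$$
\sqrt{\mathsf A(M)\mathsf B(M)}\ge\sum_e\sqrt{W(S_e)}\,|e|=:\mathrm{cost}.\tag{A.8}
$$
In each part, we bound this cost below and apply Proposition 4.1.

**Part 1.** Let $\nu(i)$ be the exponent of 2 in $i$, and fix $K>1$. Take $q=1$ and $F_{i+1}-F_i=K^{\nu(i)}$. Give the path edge $\{i,i+1\}$ weight $K^{-2\nu(i)}$, and set $W=L$. Then $\mathsf A(L)=\mathsf B(L)=n-1$.

Suppose the cost is less than $K/2$. A *block of order $h$* is a set of clients $\{a2^h+1,\dots,(a+1)2^h\}$. Every edge of the minimal subtree joining this block separates two consecutive clients in it, and so has $\sqrt{W(S_e)}\ge K^{1-h}$. The subtree therefore has length less than $K^h/2$.

The two halves of a block of order $h+1$ are separated by a gap of length $K^h$. Their subtrees are thus disjoint, and at least one starts strictly below the top node of the subtree of the whole block. By induction, the subtree of a block of order $h$ has height at least $h$. Hence $D\ge\lfloor\log_2n\rfloor$. For smaller $D$, the cost is at least $K/2$, and $K$ is arbitrary.

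**Part 2.** Take $F_i=i$ and $W=L$, so that again $\mathsf A(L)=\mathsf B(L)=n-1$. The *load* of a point is the number of edges covering it. Let $\lambda\ge1$ be the average load on $[1,n]$. Since $W(S_e)\ge1$, the cost is at least $(n-1)\lambda$.

In each interval $(i,i+1)$, choose a point that avoids all nodes and has load at most the average on that interval. At least half these points have load at most $2\lambda$. At least $m=(n-1)/4$ of those lie on the same side of the root.

For such a point $x$, define $N(x)\in\mathbb Z^D$ by
$$
N_h(x)=\sum_{v\text{ at depth }h}\big(\mathbb 1\{w_v>x\}-\mathbb 1\{w_{\operatorname{parent}(v)}>x\}\big),
$$
where $w_v$ is the position of $v$. Then $\|N(x)\|_1\le2\lambda$.

These vectors are distinct. For two of the points $x<x'$, the interval $(x,x')$ contains a leaf but not the root. If $h$ is the least depth of a node in it, then $N_h(x)-N_h(x')>0$. Consequently, for $0<\eta\le1/2$,
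$$
m\le\#\{z\in\mathbb Z^D:\|z\|_1\le2\lambda\}\le\eta^{-2\lambda}\Big(\frac{1+\eta}{1-\eta}\Big)^D\le\eta^{-2\lambda}e^{3\eta D}.
$$
Choosing $\eta=(2+6D/\ln m)^{-1}$ gives $\lambda\ge\ln m/(4\ln(1/\eta))$. For $D=2$, the count is also at most $(4\lambda+1)^2\le25\lambda^2$, so $\lambda^2\ge(n-1)/100$.

**Part 3.** Let $F_i\in\mathbb R^2$ be the grid coordinates, and take $W=I-\mathbf 1\mathbf 1^T/n$. Then $\mathsf B(L)\le2n$. The eigenvalues of $L$ are
$$
4\sin^2\frac{\pi a}{2\sqrt n}+4\sin^2\frac{\pi b}{2\sqrt n}\ge\frac{4(a^2+b^2)}n,\qquad0\le a,b<\sqrt n,
$$
so $\mathsf A(L)=\operatorname{tr}L^\dagger\le Cnk$.

Reroot the tree at a centroid, so that each edge has $s_e\le n/2$ clients below it. Then $W(S_e)\ge s_e/2$. For $h\in\{4,8,\dots,2^{k-1}\}$, tile the grid by disjoint open squares of side $h$, each containing $h^2$ clients. At least three quarters of the squares avoid the root.

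In each such square, the paths from the $h^2/4$ central clients to the root travel at least $h/4$ inside the square. An edge lies on at most $\min\{h^2,s_e\}$ of these paths. Summing over squares and dividing by $h$ gives
$$
\sum_e\min\{h,s_e/h\}\,|e|\ge\frac{3n}{64}.
$$
The sum of $\min\{h,s/h\}$ over dyadic $h$ is at most $4\sqrt s$. The cost is therefore at least $3n(k-2)/(256\sqrt2)$. Its square is at least $(k/C)\,\mathsf A(L)\mathsf B(L)$. ∎

### A.7 Proof of Theorem 5.1

The coordinates decouple, so take $d=1$ and $Q=\operatorname{diag}(q_i)$. The vector $\bar y$ of local least squares estimates equals $\Theta^*$ plus noise of covariance $Q^{-1}$. By Proposition 2.2, the optimal prediction risk is $\operatorname{tr}K$, where $K=(Q+L)^{-1}Q$.

For a partition of the clients, let $S$ be the matrix that takes $q$-weighted averages within parts. We have $S\mathbf 1=\mathbf 1$ and $S^TQS=QS=S^TQ$. The prediction risk of $S\bar y$ is therefore
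$$
\operatorname{tr}S+\operatorname{tr}\big(Q(I-S)L^\dagger\big).
$$
This expression is affine in $S$. For the random partition of Theorem B.3, its expectation is
$$
\operatorname{tr}K+\operatorname{tr}\big(Q(Q+L)^{-1}(I-\mathbf 1\mathbf 1^T/n)\big)=2\operatorname{tr}K-1,
$$
where we used $(Q+L)^{-1}Q\mathbf 1=\mathbf 1$.

Some partition thus has risk at most $2\operatorname{tr}K-1$. With these clusters, the two-level estimator tends to $S\bar y$ as $\gamma_i\to\infty$ and $\lambda_j\to0$. Suitable finite positive penalties give risk below $2\operatorname{tr}K$. ∎

### A.8 Proof of Proposition 5.2

Take $k$ regions, each containing $k$ groups of $s$ clients, with $X_i=\sigma_i=1$. Let $L$ be the three-level hierarchy whose region, group and client edges have resistances $\tau$, $1/s$ and $1/\tau$. If $P$ is the projection that averages within groups, we may take
$$
\Sigma=\tau\sum_{\text{regions }R}\mathbf 1_R\mathbf 1_R^T+P+I/\tau.
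$$
As $\tau\to\infty$, the optimal risk $\operatorname{tr}(I+L)^{-1}$ tends to $k+k(k-1)/2=k(k+1)/2$.

A hierarchy with smoother $K=(I+M)^{-1}$ has risk at least
$$
\|K\|_F^2+\|(I-K)P\|_F^2+\tau\sum_R\|(I-K)\mathbf 1_R\|^2.\tag{A.9}
$$
Let $\varrho_s$ be the lower limit, as $\tau\to\infty$, of the infimum of the risk at depth at most two. It suffices to show that $\liminf_{s\to\infty}\varrho_s\ge k(k-1)$, since $2(k-1)/(k+1)\to2$. We may restrict attention to values of $s$ with $\varrho_s\le k^2$.

The matrix $K$ is the covariance of the leaves under the Gaussian density proportional to $\exp(-\frac12\sum_iw_i^2-\sum_e(w_v-w_{v'})^2/(2r_e))$. Under this density, each nonroot node is a nonnegative multiple of its parent plus independent noise. At depth at most two, this gives
$$
K=\Delta+\sum_ju_ju_j^T+zz^T,
$$
where $\Delta$ is diagonal, all entries are nonnegative, and the $u_j$ have disjoint supports. All terms are bounded because $K\preceq I$.

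Along a sequence attaining $\varrho_s$, pass to a subsequence with fixed clusters on which all these terms converge. By (A.9), the limit satisfies $K\mathbf 1_R=\mathbf 1_R$ for every region. Nonnegativity then forces each $u_j$, and also $z$, to be supported in one region. In at least $k-1$ regions, $z$ vanishes.

Restrict all matrices to one such region. There $K$ is block diagonal, with blocks given by the supports of the $u_j$ and the remaining singletons. Let $S$ average within these blocks. Each block has eigenvalue 1, so
$$
\operatorname{tr}S\le\|K\|_F^2\le k^2,\qquad\|\Delta\|_F\le k.
$$

We claim that $\|(K-S)P\|_F\to0$ as $s\to\infty$. There are at most $k^2$ blocks, so consider one block $B$.

- If $|B|\le\sqrt s$, its contribution to the squared norm is at most $\sum_{i\in B}P_{ii}\le s^{-1/2}$, because $\|K-S\|\le1$.
- If $|B|>\sqrt s$, write the block as $\Delta_B+uu^T$. We have $\|\Delta_BP\|_F\le k/\sqrt s$. The unit row sums give
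$$
u=\frac{\mathbf 1_B-\Delta_B\mathbf 1_B}{\sqrt{|B|-\operatorname{tr}\Delta_B}}.
$$
Since $\|\Delta_B\mathbf 1_B\|\le k$ and $\operatorname{tr}\Delta_B\le k\sqrt{|B|}$, we get $\|u-\mathbf 1_B/\sqrt{|B|}\|\to0$ uniformly.

This proves the claim. The region's contribution to the first two terms of (A.9) is thus at least
$$
\operatorname{tr}S+\|(I-S)P\|_F^2-o(1)=\operatorname{tr}S+k-\operatorname{tr}(SP)-o(1)\ge k-o(1).
$$
Summing over $k-1$ regions completes the proof. ∎

## B Useful Results

**Lemma B.1.** Let $Y_n,Y_{n-1},\dots,Y_2$ be adapted $n\times n$ matrices with $0\preceq Y_t\preceq I$, and suppose the conditional mean of $Y_t$ is at most $I/t$. Then $\|\sum_tY_t\|\le6\ln n$ with probability at least $7/8$.

*Proof.* We follow Ahlswede and Winter (2002). The bound $e^{Y_t}\preceq I+(e-1)Y_t$ and the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ give
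$$
\mathbb E\operatorname{tr}e^{\sum_tY_t}\le n\prod_{t=2}^n\Big(1+\frac{e-1}t\Big)\le n^e.
$$
By Markov's inequality, the failure probability is at most $n^{e-6}<1/8$. ∎

**Theorem B.2** (Tropp, 2011, Corollary 1.3). Let $Y_1,\dots,Y_N$ be $n\times n$ martingale differences, not necessarily symmetric, with $\|Y_i\|\le R$. Let $V$ be the larger of $\|\sum_i\mathbb E_{i-1}Y_iY_i^T\|$ and $\|\sum_i\mathbb E_{i-1}Y_i^TY_i\|$. For $x,\sigma>0$,
$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge x,\ V\le\sigma^2\Big)\le2n\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).
$$

**Theorem B.3** (Pilavcı et al., 2020, Proposition 2). Let $L$ be a Laplacian and $Q=\operatorname{diag}(q_i)\succ0$. Draw a rooted spanning forest with probability proportional to the product of its edge weights and of $q_i$ over its roots. If $S$ takes $q$-weighted averages within its components, then $\mathbb ES=(Q+L)^{-1}Q$.
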